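\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wt}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{\bf Time-Varying Causal Graphs under Unknown Noise: Exact Identifiability and the Minimax Rate from a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
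The causal graph of a time series may change while the series is being recorded. Qi, Cai, Hu and Shen (2025) estimate such a graph consistently at a fixed time, provided that the stationary model frozen at that time is identifiable. We remove this proviso for linear and nonlinear additive noise models and determine the optimal rate. The noise laws are unknown and may differ between variables, edges may be arbitrarily weak, and the causal order may change. We characterize the identifiable processes, among which are processes with no identifiable frozen model. We then construct one estimator, LEast worst-window VariancE Regression (LEVER), that is consistent uniformly in time for every identifiable process. If the mechanisms have H\"older smoothness $\alpha$ in time and lie in a class with entropy exponent $\rho$, its error from $T$ observations is of order
\[
\max\big\{(\log T/T)^{\alpha/(4\alpha+1)},\ T^{-\alpha/((2+\rho)\alpha+1)}\big\},
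\]
without knowledge of $\alpha$. Matching lower bounds, logarithm included, hold for linear and H\"older mechanisms even if the noise law is known. In the linear case the optimal exponent is therefore $\alpha/(4\alpha+1)$, smaller than the usual smoothing exponent $\alpha/(2\alpha+1)$.
\end{abstract}

\section{Introduction}

Causal relations in a dynamic system can strengthen, disappear and reverse. Motivated by the changing course of a football match, \citet{qi2025} proposed DYNAMO, a kernel-weighted estimator of a time-varying directed acyclic graph (DAG) with instantaneous and lagged edges. Their Theorems 1 and 2 assert identifiability and consistency at a given time. The proofs freeze the mechanisms at that time and transfer the properties of the resulting stationary model. They therefore need the frozen model to be identifiable, and the stationary learner to be consistent for it.

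In this paper, we ask when the whole path of causal mechanisms can be learned, and how fast. Three difficulties arise. First, a frozen linear Gaussian model with unknown variances is not identifiable, so a method that treats each time separately cannot solve the problem. Second, an edge that appears continuously passes through all small strengths, so the minimum-strength conditions of the static theory cannot hold along the path. Finally, a time window need not have any valid causal order. The fitted regressors may then include descendants of the response, and these are correlated with its noise.

We address these difficulties with \textbf{LEVER}, or \textit{LEast worst-window VariancE Regression}. It fits an acyclic local polynomial model on each window and scores each variable by its largest residual variance over the windows. This score uses the fact that the noise law does not change, and it lets informative periods orient the edges in the others.

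We next review the closest work and state what is new.

{\it Literature on stationary causal discovery:} Equal or known error variances identify a linear DAG \citep{peters2014,loh2014}. The order can be found from residual variances \citep{ghoshal2018,chen2019}, also for nonlinear mechanisms \citep{gao2020}. Our Proposition~\ref{prp:frozen} and the second step of LEVER come from this line of work. For independent Gaussian samples, \citet{gao2022} and \citet{daskalakis2025} bound the sample complexity in terms of the smallest edge weight. The latter exhibit the inverse fourth power of that weight, which also drives our lower bound.

{\it Literature on non-stationary causal discovery:} The idea that changing coefficients and invariant noise reveal causal directions is known. \citet{huang2019} prove identifiability for linear models in which every coefficient follows an autoregression and the union of the graphs is acyclic. \citet{du2024} treat time-varying linear filters on a fixed DAG. \citet{zhou2022} treat coefficients that vary with a covariate; see also the review of \citet{ni2026}. \citet{wang2025} identify dynamic linear DAGs under non-Gaussian or equal-variance errors, and \citet{yang2026} give an algorithm for smoothly changing graphs. \citet{rathod2026} study sample complexity when the mechanisms are fixed and the noise scales change. We know of no earlier minimax rate for a smoothly changing DAG with unknown order, even in the linear equal-variance case.

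{\it Literature on locally stationary processes:} \citet{dahlhaus2019} develop local M-estimation for nonlinear processes. For time-varying autoregression, the pointwise minimax rate is $T^{-\alpha/(2\alpha+1)}$ \citep{moulines2005}. In that problem time itself orients every edge.

{\it Our methodological contributions:} Theorem~\ref{thm:id} replaces identifiability of the frozen models by a necessary and sufficient condition on the path, and Proposition~\ref{prp:linear} gives a graphical criterion for linear Gaussian processes. Our main result, Theorem~\ref{thm:upper}, shows that this condition suffices for consistency uniformly in time, and gives an adaptive rate. Theorem~\ref{thm:lower} shows that the rate is optimal. The main tool is a change-of-measure inequality for regressions on descendants (Lemma~\ref{lem:cross}). We assume neither faithfulness, a minimum edge strength, a common causal order, nor mixing. We do require additive noise with a smooth sub-Gaussian density, and a fixed number of variables.

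{\it Main findings and impact:} Orienting the instantaneous edges is what limits the rate for linear and sufficiently smooth nonlinear mechanisms. For Lipschitz linear paths, the optimal uniform error is $(\log T/T)^{1/5}$, against $(\log T/T)^{1/3}$ in ordinary smoothing. In contrast, once the path is identifiable, not knowing the noise laws costs nothing in the rate.

\section{Motivating Examples}\label{sec:ex}

Consider first
\[
x_{t,1}=\epsilon_{t,1},\qquad x_{t,2}=b(t/T)\,x_{t,1}+\epsilon_{t,2},\qquad b(\tau)=(1+\tau)/4,
\]
with centered Gaussian errors of variances $4$ and $1$. At each time the reversed graph fits the same distribution, with residual variances $v=1+4b(\tau)^2$ and $4/v$. Thus no frozen model is identifiable. Moreover $v+4/v<5$, so the population least squares loss underlying DYNAMO prefers the wrong direction at every time. This failure of least squares is known in the static case \citep{loh2014}. However, $v$ changes with $\tau$, so the reversed model has no time-invariant noise law. The process is identifiable, and Theorem~\ref{thm:upper} applies to it.

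Next take standard Gaussian errors, and compare the edge $1\to2$ with the edge $2\to1$, both of weight $b$. Under the first model, the residuals of the second are $b\epsilon_1+\epsilon_2$ and $(1-b^2)\epsilon_1-b\epsilon_2$. The Kullback--Leibler divergence per observation is therefore
\begin{equation}\label{eq:kl}
\tfrac12\{(1+b^2)+(1-b^2)^2+b^2-2\}=b^4/2.
\end{equation}
An $\alpha$-smooth edge can rise to height $h^\alpha$ and vanish again within a window of length $h$. Its direction is undetectable when $Th\cdot h^{4\alpha}$ is small. This is the origin of the exponent $\alpha/(4\alpha+1)$.

\section{Method}

We define the model and its frozen representations, then describe the estimator and the choice of window length, and finally state the guarantees. All proofs are in Appendix~\ref{app}.

\subsection{Model}

Fix $d\ge2$ and $L\ge1$. We observe $x_1,\dots,x_T\in\R^d$, and set $x_t=0$ for $t\le0$. Write $\tau_t=t/T$, $Y_{t-1}=(x_{t-1},\dots,x_{t-L})$ and $Z_t=(x_t,Y_{t-1})$. The structural equations are
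\begin{equation}\label{eq:model}
x_{t,j}=f_j(\tau_t,Z_t)+\epsilon_{t,j},\qquad j=1,\dots,d.
\end{equation}
Throughout, $K$ is a fixed large constant. Every condition below becomes weaker as $K$ grows.

Let $\cQ$ be the set of mean-zero densities $e^{-\phi}$ on $\R$ such that $|\phi(0)|,|\phi'(0)|\le K$, the derivative $\phi'$ is $K$-Lipschitz, and $\int e^{s^2/K-\phi(s)}ds\le K$. Any centered finite Gaussian mixture with a common component variance belongs to $\cQ$ for large $K$.

\begin{assumption}[\textbf{Invariant Noise}]\label{as:noise}
The $\epsilon_{t,j}$ are independent, and $\epsilon_{t,j}$ has an unknown density $q_j=e^{-\phi_j}\in\cQ$, with variance $\omega_j$.
\end{assumption}

For $z=(x,y)\in\R^d\times\R^{dL}$, let $\wt z=1+|z|$ and $\|g\|_*=\sup_z|g(z)|/\wt z$. The norm of a vector of functions is the largest norm of a component. Let $\cF$ be a known $\|\cdot\|_*$-compact class of continuous functions with $\|g\|_*\le K$, closed under setting arguments to zero. We suppose that for some $\rho>0$ and every $r\in(0,1]$, it contains an $r$-net of cardinality at most $\exp(Kr^{-\rho})$. Two examples, for a fixed $B\ge1$, are the following.
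\begin{itemize}
\item The \emph{linear class} $\{a^\top z:|a|\le B\}$, for which we may take $\rho=1$.
\item The \emph{H\"older class} of functions $a^\top z+\chi(\tanh z_S)$. Here $|a|\le B$, $S$ is any set of $s<d(L+1)$ coordinates, and $\chi$ has $\gamma$-H\"older norm at most $B$ on $[-1,1]^s$. The classical entropy bound gives $\rho=s/\gamma$ \citep[Theorem 2.7.1]{vdv1996}.
\end{itemize}

The graph of $g=(g_1,\dots,g_d)$ has an edge from coordinate $i$ of $z$ to node $j$ if $g_j$ depends on $z_i$. The edge is instantaneous if $i\le d$, and lagged otherwise. Parents, children and ancestors always refer to instantaneous edges. We call $g$ \emph{compatible} with an order $\pi$ of the nodes if all its instantaneous edges point forward in $\pi$. Let $\cA$ be the compact set of those $g\in\cF^d$ that are compatible with some order.

\begin{assumption}[\textbf{Acyclicity and Continuity}]\label{as:acyclic}
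The map $\tau\mapsto f(\tau)=f(\tau,\cdot)$ is continuous from $[0,1]$ to $(\cA,\|\cdot\|_*)$. The order may depend on $\tau$.
\end{assumption}

\begin{assumption}[\textbf{Non-Explosion}]\label{as:stable}
For every $T$ and every block $\mathcal B$ of consecutive times, $\E\exp(K^{-1}\sum_{t\in\mathcal B}|x_t|^2)\le e^{K|\mathcal B|}$.
\end{assumption}

For large $K$, Assumption~\ref{as:stable} holds for bounded mechanisms, and under a uniform contraction condition of the kind used by \citet{qi2025}; see Appendix~\ref{app:prelim}. A \emph{model} is a pair $(f,q)$ satisfying Assumptions~\ref{as:noise}--\ref{as:stable}.

\begin{definition}[\textbf{Smoothness}]
Let $k=\lceil\alpha\rceil-1$. A model is \emph{$\alpha$-smooth} if, for all $j$ and $z$, the function $\tau\mapsto f_j(\tau,z)/\wt z$ has $k$ derivatives bounded by $K$, and its $k$th derivative is H\"older with exponent $\alpha-k$ and constant $K$.
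\end{definition}

Let $\mu$ be the probability measure with density proportional to $e^{-|z|^4}$, and let $\|\cdot\|$ be the $L^2(\mu)$ norm. Our loss is
\[
\dist(g,f)=\sup_{\tau\in[0,1]}\|g(\tau)-f(\tau)\|.
\]
Up to constants, $\|\cdot\|$ dominates the $L^2$ norm on any bounded set. For linear functions it is a multiple of the Euclidean norm of the coefficients. The \emph{strength} $s_{ij}(g)$ is the $L^2(\mu)$ distance from $g_j$ to the functions that do not depend on $z_i$. It is $1$-Lipschitz in $g$. For continuous $g$, it is positive exactly when the edge is present.

\subsection{Stationary Representations}

A pair $(g,q')\in\cA\times\cQ^d$ defines the transition density
\[
p_{g,q'}(x\mid y)=\prod_{j=1}^d q_j'\big(x_j-g_j(x,y)\big).
\]
Write $p_\tau=p_{f(\tau),q}$ for the transition density frozen at $\tau$. We call $(g,q')$ a \emph{representation} of $p_\tau$ if $p_{g,q'}=p_\tau$. Let $\cQ(\tau)$ be the set of noise laws $q'$ that occur in such representations, and put $\cQ(J)=\bigcap_{\tau\in J}\cQ(\tau)$.

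\begin{proposition}[\textbf{Frozen Representations}]\label{prp:frozen}
The density $p_\tau$ has at most one representation compatible with a given order, and at most one with a given vector of noise variances. In particular, $|\cQ(\tau)|\le d!$.
\end{proposition}

This is the argument of \citet{gao2020}, with known variances in place of equal ones. We include its proof for completeness.

\subsection{LEVER Method}

Fix an integer $m\ge1$, the largest smoothness to be exploited. For a number $N$ of windows, define
\[
r(N)=\max\big\{(N\log T/T)^{1/4},\ (N/T)^{1/(2+\rho)}\big\}.
\]
Call $N$ \emph{admissible} if it is a power of two, $N\ge\log T$, and $r(N)\le1/\log T$. Partition $[0,1]$ into $N$ intervals of equal length. For a window $I$, we write $t\in I$ when $\tau_t\in I$, and let $n_I$ be the number of such times.

Let $\cF_N$ consist of an $r(N)$-net of $\cF$ as above, together with all functions obtained from it by setting arguments to zero. A \emph{candidate} on $I$ is specified by an order $\pi$ and $m$ elements of $\cF_N^d$ compatible with $\pi$. It is the polynomial $\tau\mapsto g(\tau)$ of degree less than $m$ that takes these values at $m$ equally spaced points of $I$, with spacing $1/(mN)$. Every $g(\tau)$ is compatible with $\pi$. The residual variances of the candidate are
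\[
R_{I,j}(g)=\frac1{n_I}\sum_{t\in I}\{x_{t,j}-g_j(\tau_t,Z_t)\}^2 .
\]

\textbf{Step 1 (pilot variances).} Fix a dense sequence in $\cQ$, for locally uniform convergence of log-densities. Using the smallest admissible $N$, maximize
\[
\prod_I\prod_{t\in I}p_{g_I,q'}(x_t\mid Y_{t-1}).
\]
Here each $g_I$ ranges over $\cA\cap\cF_N^d$, and each $q_j'$ ranges over the first $T$ terms of the sequence. The noise law is common to all windows. Let $v_j$ be the variance of the fitted $q'_j$.

\textbf{Step 2 (local fits).} For each admissible $N$ and each of its windows $I$, choose a candidate minimizing $\max_jR_{I,j}(g)/v_j$. Let $\lambda_N$ be the largest of these minima over the $N$ windows.

\textbf{Step 3 (joint fit).} Choose one candidate $g_I$ per window to
\begin{equation}\label{eq:lever}
\text{minimize}\quad\sum_{j=1}^d\max_IR_{I,j}(g_I)\qquad\text{subject to}\quad\max_IR_{I,j}(g_I)\le\lambda_Nv_j+\frac1{\log T}\quad\text{for all }j.
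\end{equation}
The fits of Step 2 are feasible, so a solution exists. Set $\hat f_N(\tau)=g_I(\tau)$ for $\tau\in I$.

We will use only the consistency of the pilot, with no rate. Step 3 removes the effect of its error. If $\omega$ is known up to a common factor, as under equal variances, we may instead take $v\propto\omega$ and let $\hat f_N$ be the fit of Step 2. We call this the \emph{known-ratio version}.

\subsection{Selection of Window Length}

We use the method of \citet{lepski1990}. Let $\hat N$ be the smallest admissible $N$ such that
\[
\dist(\hat f_N,\hat f_{N'})\le\Gamma\,r(N')\quad\text{for all admissible }N'>N,
\]
and put $\hat f=\hat f_{\hat N}$. Here $\Gamma=2C_0$, where $C_0$ is the constant in \eqref{eq:allN} below. It depends only on $(d,L,m,K,\rho)$. The same holds for the generic constants $c,C>0$ in our upper bounds.

\subsection{Theoretical Analysis}

Two models are \emph{equivalent} if they give the same law to $(x_1,\dots,x_T)$ for every $T$. A model is \emph{identifiable} if it is equivalent to no other model.

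\begin{theorem}[\textbf{Exact Identifiability}]\label{thm:id}
The map $(g,q')\mapsto q'$ is a bijection from the models equivalent to $(f,q)$ onto $\cQ([0,1])$. Hence there are at most $d!$ such models, and $(f,q)$ is identifiable if and only if $\cQ([0,1])=\{q\}$.
\end{theorem}

Thus a single identifiable frozen model identifies the entire path, however the order changes elsewhere. Even one is more than is needed, as the next result shows. Recall that an edge $i\to k$ belongs to the \emph{transitive reduction} of a DAG if there is no longer directed path from $i$ to $k$.

\begin{proposition}[\textbf{Linear Gaussian Processes}]\label{prp:linear}
Let the noise be Gaussian. Suppose that on a closed interval $J$ of positive length the mechanisms are linear, with a fixed instantaneous graph $G$ and instantaneous weights $W_{ik}(\tau)$.

1. Suppose that $\sum_{k\in S}W_{ik}(\tau)^2/\omega_k$ is constant on no subinterval of $J$, whenever $S$ is a set of children of a node $i$ that includes a child of $i$ in the transitive reduction. Then $\cQ(J)=\{q\}$.

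2. If $J=[0,1]$ and some edge of the transitive reduction has constant weight, then a different linear Gaussian model has the same law. So the model is not identifiable once $\cF$ and $\cQ$ are large enough to contain this alternative.
\end{proposition}

For example, take $J=[0,1]$. Suppose that the nonconstant squared weights leaving each node, together with the function $1$, are linearly independent on every interval. Then, for such large classes, the model is identifiable exactly when every edge of the transitive reduction varies. The other edges may all be constant.

We now turn to estimation. Define
\[
\delta_T=\max\big\{(\log T/T)^{\alpha/(4\alpha+1)},\ T^{-\alpha/((2+\rho)\alpha+1)}\big\}.
\]
For a closed interval $J$ of positive length, let $\cM_\alpha(f,q,J)$ be the set of all $\alpha$-smooth models with noise law $q$ whose mechanisms agree with $f$ on $J$.

\begin{theorem}[\textbf{Uniform Consistency and Rate of LEVER}]\label{thm:upper}
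Let $0<\alpha\le m$.

1. If $(f,q)$ is identifiable, then $\dist(\hat f,f)\to0$ in probability. If it is not, then no estimator is consistent at all models equivalent to it.

2. If $(f,q)$ is identifiable and $\alpha$-smooth, then
\begin{equation}\label{eq:rate}
\Pp\{\dist(\hat f,f)\le C\delta_T\}\to1 .
\end{equation}
The convergence is uniform over true models in $\cM_\alpha(f,q,J)$ whenever $\cQ(J)=\{q\}$.

3. For the known-ratio version, \eqref{eq:rate} holds uniformly over all $\alpha$-smooth models with $\omega\propto v$.
\end{theorem}

The constant in \eqref{eq:rate} does not depend on how close the model is to being unidentifiable, although the sample size at which the bound takes effect does.

The proof has two parts. We first show that a candidate whose residual variances exceed $\omega$ by at most $e$ is within order $\sqrt e$ of the truth, up to the approximation and sampling errors of the window. This holds whether or not its order is correct. We then use an interval on which the number of instantaneous edges is maximal. There, every feasible candidate has a correct order, so its residual variances cannot fall appreciably below $\omega$. This forces the maxima in \eqref{eq:lever} to lie within order $r(N)^2$ of $\omega$.

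\begin{corollary}[\textbf{Simultaneous Graph Recovery}]\label{cor}
Under part 2 or 3 of Theorem~\ref{thm:upper}, let $\zeta_T\ge C\delta_T$, and keep the edges with $s_{ij}(\hat f(\tau))>\zeta_T$. With probability tending to one, simultaneously for all $\tau\in[0,1]$, the resulting DAG has no false or reversed edge, and contains every true edge of strength greater than $2\zeta_T$.
\end{corollary}

For the lower bound, let $\cM_\alpha^0$ be the set of $\alpha$-smooth models with standard Gaussian noise and $f=0$ on $[0,1/2]$. The zero mechanism is compatible with every order, so Proposition~\ref{prp:frozen} gives $\cQ([0,1/2])=\{q\}$. Hence parts 2 and 3 of Theorem~\ref{thm:upper} both hold uniformly over $\cM_\alpha^0$.

\begin{theorem}[\textbf{Minimax Lower Bound}]\label{thm:lower}
Suppose either that $\rho\le2$ and $\cF$ contains the linear class, or that $\cF$ is the H\"older class and $\rho=s/\gamma$. If $K$ is large enough, there is $c>0$, independent of $T$, such that
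\[
\liminf_{T\to\infty}\ \inf_{\tilde f}\ \sup_{(f,q)\in\cM^0_\alpha}\Pp\{\dist(\tilde f,f)\ge c\,\delta_T\}\ge\frac12,
\]
where the infimum is over all estimators.
\end{theorem}

\section{Conclusion}

For time-varying additive noise models, identifiability of the path is the exact condition for uniformly consistent estimation. Under it, LEVER attains the rate $\delta_T$ without knowing the noise laws, the causal orders or the temporal smoothness. For linear and H\"older mechanisms, no estimator has a better rate.

Several questions remain open. First, our guarantees are statistical: LEVER searches large finite sets, and its constants are not optimized and may grow exponentially in $d$. Second, we do not cover the post-nonlinear models that \citet{qi2025} also discuss, or nonsmooth noise densities. Finally, some invariance of the noise is necessary, as the first example of Section~\ref{sec:ex} shows, but invariance of only some coordinates may be enough.

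\appendix
\section{Technical Proofs}\label{app}

\subsection{Preliminaries}\label{app:prelim}

\textbf{The noise class.} Give $\cQ$ the topology of locally uniform convergence of $\phi$. The Arzel\`a--Ascoli theorem and the uniform tail bound show that $\cQ$ is compact, and that the variance is continuous on it. Hence all variances lie in $[c,C]$. We also have $|\phi'(s)|\le K(1+|s|)$ and $|\phi(s)|\le C(1+s^2)$.

If $\epsilon$ has density $e^{-\phi}$, then $\E\phi'(\epsilon)=-\int(e^{-\phi})'=0$. Thus $\epsilon$ and $\phi'(\epsilon)$ are centered and sub-Gaussian. For some $\kappa=\kappa(K)$,
\begin{equation}\label{eq:subg}
\E e^{a\xi}\le e^{\kappa a^2}\qquad\text{for all }a\in\R\text{ and }\xi\in\{\epsilon,\phi'(\epsilon)\}.
\end{equation}

\textbf{Sufficient conditions for Assumption~\ref{as:stable}.} Suppose that $|f(\tau_t,Z_t)|\le a+\sum_{l=0}^La_l|x_{t-l}|$, with $a_l\ge0$ and $\sum_la_l<1$. Iteration and the Cauchy--Schwarz inequality give
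\[
|x_t|^2\le A\sum_{s=1}^t\theta^{t-s}(1+|\epsilon_s|^2)
\]
for some $A<\infty$ and $\theta<1$. So $\sum_{t\in\mathcal B}|x_t|^2\le\sum_sb_s(1+|\epsilon_s|^2)$, with $0\le b_s\le A/(1-\theta)$ and $\sum_sb_s\le A|\mathcal B|/(1-\theta)$. Independence, the tail bound and Jensen's inequality give Assumption~\ref{as:stable} after enlarging $K$.

\subsection{Proofs of Proposition~\ref{prp:frozen} and Theorem~\ref{thm:id}}

\textbf{Proof of Proposition~\ref{prp:frozen}.} If a representation $(g,q')$ is compatible with $\pi$, then the conditional density of $x_j$ given $y$ and the predecessors of $j$ is $q'_j(\cdot-g_j)$. Its mean is $g_j$. So $p_\tau$ and $\pi$ determine $(g,q')$.

Now let two representations have mechanisms $g,g'$ and the same variances $\omega'$. Draw $y$ from a standard Gaussian law and $x$ from $p_\tau(\cdot\mid y)$. All second moments are finite, by linear growth. Suppose that $S$ is a proper subset of the nodes, that $g_i=g_i'$ for $i\in S$, and that $S$ contains the parents of its members. The empty set qualifies.

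Choose $j\notin S$ whose parents under $g$ all lie in $S$. In either representation, $S$ contains no descendant of $j$. So the noise of $j$ is independent of the vector formed by $x_S$, $y$ and the parents of $j$. Computing in both representations gives
\[
\omega'_j=\E\Var(x_j\mid x_S,y)=\omega'_j+\E\Var(g'_j(x,y)\mid x_S,y).
\]
Hence $g'_j=\E(x_j\mid x_S,y)=g_j$ almost surely. By continuity and full support, $g_j'=g_j$ everywhere. Adding $j$ to $S$ and repeating gives $g=g'$. The noise laws then agree by the first paragraph. \qed

\medskip
\textbf{Proof of Theorem~\ref{thm:id}.} The data have the positive continuous density $\prod_tp_{t/T}(x_t\mid Y_{t-1})$. Equivalent models therefore have the same frozen density at $t/T$ whenever $L<t\le T$. These points are dense in $[0,1]$ as $T$ varies. By continuity, two models are equivalent exactly when their frozen densities agree for all $\tau$. So the map takes values in $\cQ([0,1])$, and it is injective by Proposition~\ref{prp:frozen}.

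Conversely, let $q'\in\cQ([0,1])$, and let $g(\tau)\in\cA$ be the unique mechanism with $p_{g(\tau),q'}=p_\tau$. If $\tau'\to\tau$, every limit point $g^*$ of $g(\tau')$ satisfies $p_{g^*,q'}=p_\tau$, so $g^*=g(\tau)$. Since $\cA$ is compact, $g$ is continuous. The pair $(g,q')$ generates the same law as $(f,q)$, so it also satisfies Assumption~\ref{as:stable}. It is therefore an equivalent model. \qed

\subsection{Proof of Proposition~\ref{prp:linear}}

\textbf{Proof of (1).} Suppose that $q'\in\cQ(J)$ and $q'\neq q$, and let $\omega'$ be its variances. Fix $\tau\in J$ and an order $\pi$ compatible with the corresponding representation. By Proposition~\ref{prp:frozen}, $\pi$ is not an order of $G$.

Let $i$ be the last node in $\pi$ that comes after one of its children in $G$. Let $U$ consist of $i$ and its predecessors in $\pi$. No node outside $U$ has a child in $U$, so $U$ contains all ancestors of its members. Let $S\ne\emptyset$ be the set of children of $i$ in $U$, and let $k$ be the first member of $S$ in an order of $G$. A longer path from $i$ to $k$ would begin with an earlier member of $S$. Hence $i\to k$ is in the transitive reduction.

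Given $y$, the density of $x_U$ is the product of the Gaussian factors of the nodes in $U$. Reading off the coefficient of $x_i^2$, as in \citet{ghoshal2018}, gives
\begin{equation}\label{eq:prec}
\frac1{\omega'_i}=\frac1{\Var(x_i\mid x_{U\setminus\{i\}},y)}=\frac1{\omega_i}+\sum_{k\in S}\frac{W_{ik}(\tau)^2}{\omega_k}.
\end{equation}
Thus $J$ is covered by finitely many closed sets, indexed by $(i,S)$, on each of which the sum in \eqref{eq:prec} is constant. One of these sets contains an interval, a contradiction.

\textbf{Proof of (2).} Let $i\to k$ be the constant edge. No ancestor of $k$ other than $i$ is a descendant of $i$. So $G$ has an order that lists these other ancestors first, then $i$, then $k$. Exchange $i$ and $k$, and regress each variable on $y$ and its new predecessors. This gives a linear Gaussian representation whose coefficients are continuous in $\tau$. Its residual variances are
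\[
\omega_k'=\omega_k+W_{ik}^2\omega_i,\qquad\omega_i'=\omega_i\omega_k/\omega'_k,\qquad\omega_j'=\omega_j\quad(j\ne i,k).
\]
They do not depend on $\tau$, and $\omega'\ne\omega$. \qed

\subsection{Residual Variances on a Window}

From now on $T$ is large, $N$ is admissible, and $r=r(N)$. Each window satisfies $T/(2N)\le n_I\le2T/N$, so
\begin{equation}\label{eq:count}
n_Ir^2\ge r^{-\rho}/2,\qquad n_Ir^4\ge(\log T)/2.
\end{equation}
There are at most $2T$ windows over all admissible $N$. Each has at most $\exp(Cr^{-\rho})$ candidates, and every candidate satisfies $\sup_{\tau\in I}\|g(\tau)\|_*\le C$. Put $u_I=C_1n_Ir^2$, with $C_1$ a large constant. By \eqref{eq:count}, events of probability at most $Ce^{-u_I}$, one for each window and candidate, have total probability at most $C/T$.

\begin{lemma}[\textbf{Acyclic Approximation}]\label{lem:approx}
Each window $I$ has a nonrandom candidate $g^\circ$ with $\sup_{\tau\in I}\|g^\circ(\tau)-f(\tau)\|_*\le\eta_N$, in each of the following cases.

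1. $\eta_N=r+\sup_{|\tau-\tau'|\le1/N}\|f(\tau)-f(\tau')\|_*$. Here $g^\circ$ can be taken constant in $\tau$.

2. $\eta_N=C(r+N^{-\alpha})$, if the model is $\alpha$-smooth and $\alpha\le m$.
\end{lemma}

\begin{proof}
Given an order $\pi$, let $P_j$ set to zero the instantaneous coordinates that do not precede $j$. Since $\wt{P_jz}\le\wt z$, composition with $P_j$ does not increase $\|\cdot\|_*$. So $f_j(\tau,P_j\cdot)$ is within $r$ of an element of $\cF_N$ that depends only on $P_jz$. Part 1 follows by fixing $\tau\in I$ and an order compatible with $f(\tau)$.

For part 2, choose $\pi$ compatible with $f(\tau)$ for infinitely many $\tau\in I$. Fix $j$ and $z$, and let $k=\lceil\alpha\rceil-1$. The function
\[
a(\tau)=\{f_j(\tau,z)-f_j(\tau,P_jz)\}/\wt z
\]
has infinitely many zeros in $I$. By Rolle's theorem, each of $a,a',\dots,a^{(k)}$ has a zero in $I$. The H\"older condition gives $|a^{(k)}|\le2KN^{-(\alpha-k)}$ on $I$, and $k$ integrations give $|a|\le2KN^{-\alpha}$.

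By Taylor's theorem, $\tau\mapsto f_j(\tau,P_jz)$ is within $K\wt zN^{-\alpha}$ of a polynomial of degree less than $m$ on $I$. Interpolation at our $m$ points reproduces such polynomials, and its sup-norm operator norm depends only on $m$. So the interpolation error is at most $C\wt zN^{-\alpha}$. Replacing the $m$ interpolated functions by their approximations in $\cF_N$ adds at most $C\wt zr$.
\end{proof}

For a candidate $g$ on $I$, write
\[
\Delta_{t,j}=g_j(\tau_t,Z_t)-f_j(\tau_t,Z_t),\qquad D_j(g)=\frac1{n_I}\sum_{t\in I}\Delta_{t,j}^2 .
\]
If the order of $g$ is wrong, $\Delta_{t,j}$ may depend on $\epsilon_{t,j}$. The next lemma bounds the resulting bias by the errors made at earlier nodes.

\begin{lemma}[\textbf{Regression on Descendants}]\label{lem:cross}
With probability at least $1-C/T$, every candidate $g$ on every window $I$ satisfies
\begin{equation}\label{eq:key}
|R_{I,k}(g)-\omega_k-D_k(g)|\le\tfrac12D_k(g)+C\Big(r^2+\sum_{j\prec k}D_j(g)\Big)\quad\text{for all }k,
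\end{equation}
where $\prec$ is the order of $g$. If this order is compatible with $f(\tau)$ for all $\tau\in I$, then also $R_{I,k}(g)\ge\omega_k-Cr^2$ for all $k$.
\end{lemma}

\begin{proof}
Fix $I$ and $g$, and relabel the nodes so that the order of $g$ is $1,\dots,d$. Regard $\epsilon_{t,j}=x_{t,j}-f_j(\tau_t,Z_t)$ as a function of the data.

Let $\Pp_k$ be the law of the data when, at times $t\in I$, the mechanisms $f_1,\dots,f_k$ are replaced by $g_1,\dots,g_k$. This system is acyclic at each time. Indeed, we can generate nodes $1,\dots,k$ first, and then the remaining nodes in an order compatible with $f(\tau_t)$. Therefore
\[
\frac{d\Pp_k}{d\Pp}=e^{-\Lambda_k},\qquad\Lambda_k=\sum_{j\le k}\sum_{t\in I}\{\phi_j(\epsilon_{t,j}-\Delta_{t,j})-\phi_j(\epsilon_{t,j})\},\qquad\Lambda_0=0.
\]

Under $\Pp_{k-1}$, both $g_k$ and $f_k$ use only variables generated before $x_{t,k}$. The variable $\epsilon_{t,k}$ is independent of all those variables and has density $q_k$. Take either $\xi_t=\epsilon_{t,k}$ for all $t$, or $\xi_t=\phi_k'(\epsilon_{t,k})$ for all $t$. Successive conditioning under $\Pp_{k-1}$, together with \eqref{eq:subg}, gives
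\[
\E\exp\Big(a\sum_{t\in I}\Delta_{t,k}\xi_t-\kappa a^2n_ID_k-\Lambda_{k-1}\Big)\le1,
\]
where $\E$ is the expectation under $\Pp$. Apply Markov's inequality with $a=\pm1/(4\kappa)$. Outside an event of probability at most $4de^{-u_I}$, for every $k$ and both choices of $\xi$,
\begin{equation}\label{eq:cross}
\Big|\sum_{t\in I}\Delta_{t,k}\xi_t\Big|\le\tfrac14n_ID_k+4\kappa(\Lambda_{k-1}+u_I).
\end{equation}
Since $\phi'_k$ is $K$-Lipschitz, the second choice of $\xi$ gives
\begin{align*}
\Lambda_k&\le\Lambda_{k-1}+\Big|\sum_{t\in I}\Delta_{t,k}\phi'_k(\epsilon_{t,k})\Big|+\tfrac K2n_ID_k\\
&\le(1+4\kappa)\Lambda_{k-1}+C(n_ID_k+u_I).
\end{align*}
By induction, $\Lambda_k\le Cn_I(r^2+\sum_{j\le k}D_j)$.

Now expand the residual variance:
\[
R_{I,k}(g)=\frac1{n_I}\sum_{t\in I}\epsilon_{t,k}^2+D_k-\frac2{n_I}\sum_{t\in I}\Delta_{t,k}\epsilon_{t,k}.
\]
By Bernstein's inequality and \eqref{eq:count}, the first term is within $Cr^2$ of $\omega_k$ for all windows and nodes, with probability at least $1-C/T$. Bound the last term by \eqref{eq:cross} and the estimate for $\Lambda_{k-1}$. A union bound gives \eqref{eq:key}.

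If the order is compatible with $f$ throughout $I$, the successive conditioning can be done under $\Pp$ itself. Then \eqref{eq:cross} holds with $0$ in place of $\Lambda_{k-1}$, with the same probability bound. This gives $R_{I,k}\ge\omega_k+D_k/2-Cr^2$.
\end{proof}

We next pass from the observed points to $\mu$. The argument is a block small-ball bound in the spirit of \citet{simchowitz2018}.

\begin{lemma}[\textbf{Design}]\label{lem:design}
Call $t$ \emph{good} if $t>L$ and $|Y_{t-L-1}|\le C_2$, where $C_2$ is a large constant.

1. With probability at least $1-C/T$, every window has $\sum_{t\in I}\wt{Z_t}^2\le Cn_I$ and at least $n_I/2$ good times.

2. Fix a set $\mathcal B$ of times, measurable functions $\psi_t$ with values in $[0,1]$, and $u>0$. With probability at least $1-(L+1)e^{-u}$,
\[
\sum_{t\in\mathcal B\text{ good}}\int\psi_t(z)\wt z^2d\mu(z)\le C\Big(\sum_{t\in\mathcal B}\psi_t(Z_t)+u\Big).
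\]
\end{lemma}

\begin{proof}
Apply Assumption~\ref{as:stable} and Markov's inequality to the times in $I$ and the $2L$ preceding ones. With probability at least $1-e^{-n_I}$, we get $\sum_{t\in I}(\wt{Z_t}^2+|Y_{t-L-1}|^2)\le Cn_I$. Since $n_I\ge(\log T)^5/2$, part 1 follows by a union bound and the choice of $C_2$.

Given the data up to time $t-L-1$, the density of $Z_t$ is a product of $d(L+1)$ noise densities. Each is at least $\exp\{-C(1+s^2)\}$ at $s$, and the mechanisms grow at most linearly. So when $t$ is good, this conditional density is at least $ce^{-C|z|^2}$. In turn, this dominates a constant multiple of $\wt z^2e^{-|z|^4}$. Using $e^{-a}\le1-a/2$ on $[0,1]$, we obtain
\[
\E\Big[\exp\Big(c\,\mathbf 1\{t\text{ good}\}\int\psi_t\wt z^2d\mu-\psi_t(Z_t)\Big)\,\Big|\,x_1,\dots,x_{t-L-1}\Big]\le1.
\]
Multiply these factors over the times of $\mathcal B$ in one residue class modulo $L+1$, and apply Markov's inequality. Summing over the residue classes gives part 2.
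\end{proof}

\begin{lemma}[\textbf{Residual Variances Control the Mechanisms}]\label{lem:master}
Let $g^\circ$ and $\eta_N\ge r$ be as in either case of Lemma~\ref{lem:approx}. With probability at least $1-C/T$, for all admissible $N$, all windows $I$ and all candidates $g$,
\begin{align}
R_{I,j}(g^\circ)&\le\omega_j+C\eta_N^2\quad\text{for all }j,\label{eq:m1}\\
\sup_{\tau\in I}\|g(\tau)-f(\tau)\|^2&\le C\{e(g)+\eta_N^2\},\qquad e(g)=\max_j\,(R_{I,j}(g)-\omega_j)_+ .\label{eq:m2}
\end{align}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:approx} and Lemma~\ref{lem:design}(1) give $D_j(g^\circ)\le C\eta_N^2$. So \eqref{eq:key} gives \eqref{eq:m1}.

For any candidate, \eqref{eq:key} gives $D_k/2\le e(g)+C(r^2+\sum_{j\prec k}D_j)$. By induction along its order, $\max_kD_k(g)\le C\{e(g)+r^2\}$. Apply Lemma~\ref{lem:design}(2) on $I$, with $u=u_I$ and
\[
\psi_t(z)=c\,(g_j-g_j^\circ)(\tau_t,z)^2/\wt z^2\in[0,1].
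\]
After a union bound, all windows, candidates and nodes satisfy
\[
A:=\frac1{n_I}\sum_{t\in I\text{ good}}\|(g_j-g_j^\circ)(\tau_t)\|^2\le C\{D_j(g)+D_j(g^\circ)+r^2\}\le C\{e(g)+\eta_N^2\}.
\]
There are at least $n_I/2$ good times, so at least $n_I/4$ of them have $\|(g_j-g^\circ_j)(\tau_t)\|^2\le4A$. Among these we can choose $m$ whose values $\tau_t$ are at least $c/N$ apart. Since $g_j-g_j^\circ$ is a polynomial in $\tau$ of degree less than $m$, Lagrange's formula at these points gives $\sup_{\tau\in I}\|(g_j-g_j^\circ)(\tau)\|^2\le CA$. Finally, $\|g^\circ(\tau)-f(\tau)\|\le C\eta_N$ on $I$.
\end{proof}

\subsection{Consistency of the Pilot}

\begin{lemma}\label{lem:pilot}
Let $J$ be a closed interval of positive length with $\cQ(J)=\{q\}$. Then $v\to\omega$ in probability. The convergence is uniform over $\cM_\alpha(f,q,J)$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the finite set searched in Step 1, and put $u=\log|\mathcal S|+\log T$. Since $Nr^{-\rho}\le Tr^2$, we have $u=o(T)$. For $\sigma\in\mathcal S$, let $p_t^\sigma$ be its transition density at time $t$, and define
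\[
\ell_\sigma=\sum_t\log\frac{p_{\tau_t}(x_t\mid Y_{t-1})}{p_t^\sigma(x_t\mid Y_{t-1})},\qquad H(p,p';y)=1-\int\sqrt{p(x\mid y)\,p'(x\mid y)}\,dx .
\]
We use the standard Hellinger argument \citep[see, e.g.,][]{barron1991}. Given the past, the square root of $p_t^\sigma/p_{\tau_t}$ has mean $1-H\le e^{-H}$. Hence $\exp\{\sum_tH(p_{\tau_t},p_t^\sigma;Y_{t-1})-\ell_\sigma/2\}$ has mean at most one. Combine Markov's inequality with Lemma~\ref{lem:design}(2), applied to $\psi_t(x,y)=H(p_{\tau_t},p_t^\sigma;y)$. With probability at least $1-C/T$, for all $\sigma\in\mathcal S$,
\begin{equation}\label{eq:hell}
\sum_{t\text{ good}}\int H(p_{\tau_t},p_t^\sigma;y)\,d\mu\le C\{(\ell_\sigma)_++u\}.
\end{equation}

Let $\sigma^\circ\in\mathcal S$ use the constant candidates of Lemma~\ref{lem:approx}(1), and densities $e^{-\phi_j^\circ}$ that converge to $q_j$ as $T\to\infty$. Each of the $dT$ summands of $\ell_{\sigma^\circ}$ has the form $\phi_j^\circ(\epsilon-\Delta)-\phi_j(\epsilon)$, with $|\Delta|\le\eta_N\wt{Z_t}$. Its absolute value is at most
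\[
|\phi_j^\circ(\epsilon)-\phi_j(\epsilon)|+K|\Delta|(1+|\epsilon|+|\Delta|).
\]
The first term has mean $o(1)$ by dominated convergence. So does the second, because $\eta_N\to0$ and $\E\wt{Z_t}^2\le C$. Thus $\E|\ell_{\sigma^\circ}|=o(T)$. The maximum likelihood choice has $\ell_\sigma\le\ell_{\sigma^\circ}$, so its right side in \eqref{eq:hell} is $o_P(T)$.

Let $\tilde q$ be the fitted noise law, and define
\[
\Psi(\tau,q')=\min_{g\in\cA}\int H(p_\tau,p_{g,q'};y)\,d\mu\in[0,1].
\]
By Scheff\'e's lemma, dominated convergence and compactness, $\Psi$ is uniformly continuous on $J\times\cQ^d$. It vanishes exactly when $q'\in\cQ(\tau)$. We have shown that $\sum_{t\text{ good}}\Psi(\tau_t,\tilde q)=o_P(T)$. With probability tending to one, at least half the times in each window are good. Since the window length tends to zero, it follows that $\int_J\Psi(\tau,\tilde q)\,d\tau=o_P(1)$.

The continuous function $q'\mapsto\int_J\Psi(\tau,q')\,d\tau$ on the compact set $\cQ^d$ vanishes only at $q$. Hence $\tilde q\to q$, and so $v\to\omega$, in probability. On $\cM_\alpha(f,q,J)$, the law $q$ and the restriction of $\Psi$ to $J\times\cQ^d$ are fixed, and $\eta_N\to0$ uniformly. So every step is uniform over that class.
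\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}

We work on the events of Lemmas~\ref{lem:cross} and~\ref{lem:master}. Comparing Step 2 with $g^\circ$ and using \eqref{eq:m1}, we have
\begin{equation}\label{eq:lambda}
\lambda_Nv_j\le v_j\max_i\frac{\omega_i+C\eta_N^2}{v_i}.
\end{equation}

\textbf{Proof of (1).} In the first case of Lemma~\ref{lem:approx}, $\eta_N\to0$ uniformly over admissible $N$. By Theorem~\ref{thm:id}, Lemma~\ref{lem:pilot} applies with $J=[0,1]$. So by \eqref{eq:lambda}, the bounds in \eqref{eq:lever} are at most $\omega_j+o_P(1)$, uniformly in $N$. Then \eqref{eq:m2} gives $\max_N\dist(\hat f_N,f)=o_P(1)$.

If the model is not identifiable, let $(g,q')$ be a different equivalent model. By Proposition~\ref{prp:frozen} we have $g\ne f$, so $\dist(g,f)>0$. The data have the same law under both models, so no estimator converges to both.

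\medskip
\textbf{Proof of (2).} Fix $J$ with $\cQ(J)=\{q\}$. The choice $J=[0,1]$ is always available. Let $N_*$ be the smallest power of two with $N_*^{-\alpha}\le r(N_*)$. For $N=N_*/2$ we have $N<r(N)^{-1/\alpha}$. Substituting this in the definition of $r(N)$ gives $r(N)\le\delta_T$. Thus $r(N_*)\le2\delta_T$ and $N_*\ge(2\delta_T)^{-1/\alpha}$, so $N_*$ is admissible for large $T$.

For admissible $N\ge N_*$, Lemma~\ref{lem:approx}(2) gives $\eta_N\le Cr(N)$. We claim that, with probability tending to one,
\begin{equation}\label{eq:allN}
\dist(\hat f_N,f)\le C_0\,r(N)\quad\text{for all admissible }N\ge N_*.
\end{equation}

\emph{An interval with no weak edges.} Choose an interior point of $J$ at which the number of instantaneous edges is largest among interior points. Strengths are continuous in $\tau$. So there are an interval $J_0$ around this point, inside the interior of $J$, and $\beta>0$ such that all these edges have strength at least $\beta$ on $J_0$. By maximality, there are no other instantaneous edges on $J_0$. Both $J_0$ and $\beta$ depend only on the restriction of $f$ to $J$. For large $T$, every admissible $N$ has a window $I_0\subset J_0$.

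Let $e_0=c\beta^2$, with $c$ small. For large $T$, \eqref{eq:m2} shows that any candidate $g$ on $I_0$ with $e(g)\le e_0$ satisfies $\|g(\tau)-f(\tau)\|<\beta$ on $I_0$. It therefore contains all the true instantaneous edges, and its order is compatible with $f$ throughout $I_0$. The last assertion of Lemma~\ref{lem:cross} yields, for candidates on $I_0$,
\begin{equation}\label{eq:anchor}
e(g)\le e_0\quad\Longrightarrow\quad R_{I_0,j}(g)\ge\omega_j-Cr^2\ \text{ for all }j.
\end{equation}

\emph{The approximating candidates are feasible.} Write $b_j=\lambda_Nv_j+1/\log T$. By Lemma~\ref{lem:pilot} and \eqref{eq:lambda}, with probability tending to one, $b_j\le\omega_j+e_0$ for all $j$ and all admissible $N\ge N_*$. The fit of Step 2 on $I_0$ has $R_{I_0,j}\le\lambda_Nv_j$. So \eqref{eq:anchor} gives $\lambda_Nv_j\ge\omega_j-Cr^2$. Since $r\le1/\log T$, we get $b_j\ge\omega_j+1/(2\log T)$ for large $T$. By \eqref{eq:m1}, the candidates $g^\circ$ are feasible in \eqref{eq:lever}.

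\emph{The joint fit recovers the variances.} Let $\hat\omega_j=\max_IR_{I,j}(g_I)$ at the solution of \eqref{eq:lever}. Comparison with $g^\circ$ gives
\[
\sum_j\hat\omega_j\le\sum_j\omega_j+Cr^2 .
\]
On the other hand, feasibility and \eqref{eq:anchor} give $\hat\omega_j\ge R_{I_0,j}(g_{I_0})\ge\omega_j-Cr^2$ for each $j$. Together these imply $\max_j|\hat\omega_j-\omega_j|\le Cr^2$. Hence $e(g_I)\le Cr^2$ on \emph{every} window, and \eqref{eq:m2} proves \eqref{eq:allN}. The constant $C_0$ involves neither $\beta$ nor $\alpha$. The probability bounds and the required size of $T$ are uniform over $\cM_\alpha(f,q,J)$.

\emph{Adaptation.} Since $r(\cdot)$ is increasing and $\Gamma=2C_0$, \eqref{eq:allN} implies $\hat N\le N_*$. Therefore
\[
\dist(\hat f,f)\le\dist(\hat f_{\hat N},\hat f_{N_*})+\dist(\hat f_{N_*},f)\le3C_0\,r(N_*)\le6C_0\,\delta_T.
\]

\textbf{Proof of (3).} If $v\propto\omega$, then \eqref{eq:lambda} shows that every fit of Step 2 has $e(g)\le C\eta_N^2$. So \eqref{eq:m2} gives \eqref{eq:allN} with probability at least $1-C/T$, uniformly over the stated models. The adaptation step is unchanged. \qed

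\medskip
Corollary~\ref{cor} follows because $|s_{ij}(\hat f(\tau))-s_{ij}(f(\tau))|\le\dist(\hat f,f)$ for all $i$, $j$ and $\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Theorem 2.5 of \citet{tsybakov2009}. Suppose that $M\ge2$, that $M+1$ parameters are pairwise at distance at least $2b$, and that their laws satisfy $M^{-1}\sum_{l=1}^M\KL(P_l\|P_0)\le a\log M$ with $0<a<1/8$. Then every estimator has error at least $b$, under one of these laws, with probability at least
\[
\frac{\sqrt M}{1+\sqrt M}\Big(1-2a-\sqrt{2a/\log M}\Big).
\]
For $a=1/10$, this exceeds $1/2$ when $M$ is large.

Fix an infinitely differentiable $\psi:\R\to[0,1]$, supported in $(0,1)$, with maximum $1$. Let $c_0>0$ be a small constant. All hypotheses below have standard Gaussian noise and satisfy $|x_t|\le1+2|\epsilon_t|$. So they satisfy Assumption~\ref{as:stable} for large $K$.

\textbf{The orientation term.} Let $h=(\log T/T)^{1/(4\alpha+1)}$ and $M=\lfloor1/(2h)\rfloor$. For $l=1,\dots,M$, define
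\[
b_l(\tau)=c_0h^\alpha\,\psi\big((\tau-\tfrac12)/h-l+1\big).
\]
These functions have disjoint supports in $[1/2,1]$. Under $P_0$, the only edge is $1\to2$, with weight $\sum_lb_l(\tau)$. Under $P_l$, this edge is reversed on the support of $b_l$ and keeps its weight. For small $c_0$, all these models belong to $\cM_\alpha^0$.

Any two hypotheses disagree on the direction of some bump, so their distance is at least $c_0h^\alpha\|z_1\|$. The observations are independent over time, so \eqref{eq:kl} gives
\[
\KL(P_l\|P_0)\le\tfrac12(Th+1)\,c_0^4h^{4\alpha}\le c_0^4\log T.
\]
Since $\log M\sim(\log T)/(4\alpha+1)$, this is at most $(\log M)/10$ for small $c_0$ and large $T$. We obtain a lower bound of order $(\log T/T)^{\alpha/(4\alpha+1)}$ for every $\cF$ containing the linear class. This order equals $\delta_T$ when $\rho\le2$.

\textbf{The regression term.} Let $\cF$ be the H\"older class, with $\rho=s/\gamma$. Put
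\[
b=T^{-1/(2+\rho+1/\alpha)},\qquad h=b^{1/\alpha},\qquad k=\lceil b^{-1/\gamma}\rceil .
\]
Divide $[-1/2,1/2]^s$ into $k^s$ equal cubes. Let $\chi_\nu$ be the product of $s$ copies of $\psi$, rescaled to cube $\nu$. Fix a set $S$ of $s$ coordinates that excludes the instantaneous coordinate $x_d$. For $\sigma\in\{0,1\}^{k^s}$, let
\[
f_d^\sigma(\tau,z)=c_0b\,\psi\big((\tau-\tfrac12)/h\big)\sum_\nu\sigma_\nu\chi_\nu(\tanh z_S),
\]
and let the other mechanisms be zero. Since $bk^\gamma\le2^\gamma$ and $b=h^\alpha$, these models belong to $\cM_\alpha^0$ for small $c_0$ and large $T$.

By the Varshamov--Gilbert bound \citep[Lemma 2.9]{tsybakov2009}, when $k^s\ge8$ there are $M\ge2^{k^s/8}$ nonzero patterns that, together with $\sigma=0$, differ pairwise in at least $k^s/8$ places. Under $\mu$, the density of $\tanh z_S$ is bounded below on $[-1/2,1/2]^s$. So the corresponding paths are pairwise at distance at least $c\,c_0b$. The chain rule for the divergence gives
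\[
\KL(P_\sigma\|P_0)=\tfrac12\sum_t\E_\sigma f_d^\sigma(\tau_t,Z_t)^2\le\tfrac12(Th+1)\,c_0^2b^2\le c_0^2b^{-\rho}\le c_0^2k^s .
\]
This is at most $(\log M)/10$ for small $c_0$, which gives a lower bound of order $b$. The H\"older class contains the linear class, so the orientation bound holds as well. The larger of the two orders is $\delta_T$. \qed

\end{document}
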